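# Peak-Gap Regret Bounds for Multi-Armed Bandits and the Price of Being Parameter-Free

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper presents a regret bound for adversarial multi-armed bandits (MAB) from which gap-dependent and data-dependent bounds both follow. The bound uses the *peak gap* of each arm: the largest amount by which its cumulative loss has ever exceeded that of the leading arm.

There are two main results, for $K$ arms, $T$ rounds and losses in $[0,1]$. (i) A *profile* bounds the loss magnitudes from above and the peak gaps from below in each round, the latter growing at no more than a quarter of the maximal speed. For every profile, we determine the minimax regret at confidence $1-1/T$, up to universal constant factors and an additive $O(K\log^2T)$ term. (ii) A single algorithm that is given only $K$ and $T$ comes within a factor $O(\log T)$ of all these rates, and for two arms this factor is unavoidable.

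As a consequence, if the first one percent of the rounds are i.i.d. with a unique best arm, the regret is $O(\sum_{j\ne i^*}\log^2T/\Delta_j)$ with high probability, however an adaptive adversary chooses the remaining losses. With learned hint vectors, the algorithm also has variance-dependent, total-variation and path-length bounds on its expected regret.

**Keywords:** multi-armed bandit, best-of-both-worlds, data-dependent regret bound, high-probability regret bound, optimistic follow the regularized leader

## 1. Introduction

In the MAB problem, a player selects an arm $i^t\in[K]$ in each round $t\in[T]$ and sees only the entry $\ell^t_{i^t}$ of a loss vector $\ell^t\in[0,1]^K$. We study the realized regret

$$R^t=\max_{i\in[K]}R_i^t,\qquad R_i^t=\sum_{s=1}^t\ell^s_{i^s}-L_i^t,\qquad L_i^t=\sum_{s=1}^t\ell_i^s. \tag{1}$$

The pseudo-regret $\max_i\mathbf E[R_i^T]$ is at most the expected regret $\mathbf E[R^T]$.

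Two lines of work improve on the worst-case rate $\sqrt{KT}$. *Best-of-both-worlds* algorithms have logarithmic regret when the losses are stochastic with suboptimality gaps $\Delta_j$. *Data-dependent* bounds replace $T$ by a statistic of the loss sequence, such as:

- the loss of the best arm, $L_*=\min_iL_i^T$;
- the total variation $Q_q=\sum_t\|\ell^t-\bar\ell\|_q^2$, where $\bar\ell$ is the average loss vector;
- the path length $V_1=\sum_t\|\ell^{t+1}-\ell^t\|_1$.

Ito (2021) obtained guarantees of both kinds with one parameter-free algorithm. Such a hybrid guarantee is a list of bounds, and simple sequences can escape every item on the list. Suppose that the losses are stochastic for $T/100$ rounds and arbitrary afterwards. The statistics above and the amount of corruption can all be linear in $T$, so these bounds give nothing below $\sqrt T$.

This raises three questions. Is there one quantity behind the items on the list? What is the best possible regret in terms of that quantity? What does it cost not to know it in advance?

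We answer these questions using the *peak gap*

$$M_i^t=\max_{s\le t}\Big(L_i^s-\min_jL_j^s\Big).$$

Let $M^t_{(1)}\le\dots\le M^t_{(K)}$ be the sorted peak gaps, and let $\bar M_i^t=\max\{M_i^t,M^t_{(2)}\}$. An arm keeps its peak gap even if it later takes the lead.

The intuition is as follows. Once an arm has trailed by $M$, it suffices to track its cumulative loss to within a fraction of $M$. Over rounds of total variance $Q$, this requires drawing it at rate about $Q\log T/M^2$, which costs about $Q\log T/M$.

**Table 1:** Orders of regret bounds, with additive terms omitted. The stochastic column assumes a unique best arm $i^*$. Here $\varsigma_j^2$ is the variance of arm $j$, $\Delta_{i^*}$ denotes $\min_{j\neq i^*}\Delta_j$, and $H$ is defined in (3).

| Algorithm | Guarantee | Stochastic | Adversarial |
|---|---|---|---|
| SAO (Bubeck and Slivkins, 2012) | high probability | $K\log K\log^2T/\Delta_{i^*}$ | $\sqrt{KT}\log^{3/2}T\log K$ |
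| Tsallis-INF (Zimmert and Seldin, 2021) | pseudo-regret | $\sum_{j\ne i^*}\log T/\Delta_j$ | $\sqrt{KT}$ |
| Ito (2021) | pseudo-regret | $\sum_{j\ne i^*}\log T/\Delta_j$ | $\sqrt{K\min\{L_*,Q_\infty,V_1\}\log T}$ |
| **Algorithm 1**, $\eta=0$ | high probability | $\sum_{j\ne i^*}\log^2T/\Delta_j$ | $H(0)$ |
| **Algorithm 1**, $\eta=1/2$ | expected regret | $\sum_j(\varsigma_j^2/\Delta_j+1)\log^2T$ | $\min_uH(u)$ |

### 1.1. Contributions of this work

Throughout, $2\le K\le T$ and $T\ge2^{10}$, and asymptotic notation hides only universal constants. The first contribution is the minimax regret for every profile of gaps and loss magnitudes.

**Definition 1 (Profiles)** A *profile* $(g,\sigma)$ consists of numbers $\sigma_t\in[0,1]$ and $g_2(t)\le\dots\le g_K(t)$ with $g_k(0)=0$ and $0\le g_k(t)-g_k(t-1)\le\sigma_t/4$. Its class $\mathcal C(g,\sigma)$ is the set of loss sequences with

$$\ell^t\in[0,\sigma_t]^K\quad\text{and}\quad M^t_{(k)}\ge g_k(t)\qquad\text{for all }t\in[T],\ k\ge2 .$$

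Its minimax regret $\mathcal R(g,\sigma)$ is the infimum of all $b\ge0$ such that some algorithm satisfies $\mathrm{Prob}[\max_tR^t\le b]\ge1-1/T$ on every sequence in the class. This algorithm may depend on the profile.

Every sequence belongs to the class of its own profile, $\sigma_t=\|\ell^t\|_\infty$ and $g_k(t)=M^t_{(k)}/4$.

**Theorem 2** *For every profile, $\mathcal R(g,\sigma)+K\log^2T=\Theta\big(\Gamma(g,\sigma)+K\log^2T\big)$, where*

$$\Gamma(g,\sigma)=\min_{b\ge1}\Big\{b+\log T\sum_{t=1}^T\sum_{k=2}^K\frac{\sigma_t^2}{g_k(t)+b}\Big\}. \tag{2}$$

For $\sigma_t=1$, formula (2) is of order $\sqrt{KT\log T}$ when $g=0$, and is $O(\sum_k\log^2T/\Delta_k)$ when $g_k(t)=\Delta_kt$. It also covers gaps that grow sublinearly, stall, or open at different times for different arms.

The second contribution is an algorithm that does not need the profile. For a reference sequence $u^1,\dots,u^T\in[0,1]^K$, let

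$$Q_j^t(u)=\sum_{s\le t}(\ell_j^s-u_j^s)^2,\qquad V(u)=\sum_{t<T}\|u^{t+1}-u^t\|_1 .$$

Define

$$\Pi(b,u)=\sum_{j=1}^K\max_{t\le T}\frac{Q_j^t(u)}{\bar M_j^t+b}+\frac{KV(u)\log T}{b},\qquad \Sigma(b,u)=\sum_{j=1}^K\sum_{t=1}^T\frac{(\ell_j^t-u_j^t)^2}{M_j^t+b}+\frac{KV(u)\log T}{b},$$

$$H(u)=\min_{b\ge1}\Big\{b+\min\big\{\Pi(b,u)\log^2T,\ \Sigma(b,u)\log T\big\}\Big\}. \tag{3}$$

Fix any one reference sequence whose $t$-th term is determined before $i^t$ is drawn, for example $u^t=\ell^t$. Let $\mathcal U$ consist of this sequence and all constant sequences with entries in $\{0,1/T,\dots,1\}$. The algorithm does not know $\mathcal U$.

**Theorem 3** *Against any adaptive adversary, Algorithm 1 with its default initial budget has the following guarantees.*

*(i) Without hints ($\eta=0$), with probability at least $1-1/T$, for all $t\in[T]$ and $i\in[K]$,*

$$R_i^t\le O\big(H(0)+K\log^2T\big)-M_i^t/6 .$$

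*(ii) With hints ($\eta=1/2$),*

$$\mathbf E\Big[\max_i\big(R_i^T+M_i^T/6\big)\Big]\le O\Big(\mathbf E\big[\min_{u\in\mathcal U}H(u)\big]+K\log^2T\Big).$$

The negative term in (i) means that the player keeps a constant fraction of every arm's largest deficit.

Call an algorithm *$\rho$-competitive* if, for every profile and every sequence in its class, $\max_tR^t\le\rho\,(\mathcal R(g,\sigma)+K\log^2T)$ with probability at least $1-1/T$. The next theorem determines the price of being parameter-free in this sense.

**Theorem 4** *Algorithm 1 with $\eta=0$ and its default initial budget is $O(\log T)$-competitive. For $K=2$ and all sufficiently large $T$, every $\rho$-competitive algorithm has $\rho=\Omega(\log T)$.*

Theorem 3 shows that gaps are needed only for a while.

**Corollary 5 (Gaps on an initial segment)** *On the event of Theorem 3(i), suppose that for some arm $i^*$, $n\le T$, $C\ge0$ and $\Delta_j\in(0,1]$,*

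$$L_j^t-L_{i^*}^t\ge\Delta_jt-C\qquad\text{for all }j\ne i^*,\ t\le n .$$

*Then, whatever the losses after round $n$,*

$$\max_{t\le T}R^t\le O\big(X+\sqrt{CX}\big),\qquad\text{where }X=\frac Tn\sum_{j\ne i^*}\frac{\log^2T}{\Delta_j}.$$

If the first $T/100$ rounds are i.i.d. with a unique best arm, Hoeffding's inequality gives this hypothesis with probability $1-1/T$, with half the true gaps and $C=O(\log T/\min_{j\ne i^*}\Delta_j)$. The regret in our opening example is therefore polylogarithmic. The case $n=T$ covers stochastic losses with adversarial corruptions.

**Corollary 6 (Hybrid bounds)** *With $\eta=1/2$, against any adaptive adversary,*

$$\mathbf E[R^T]\le O\Big(\mathbf E\Big[\min\big\{\sqrt{KL_*\log T},\ \sqrt{Q_2\log T},\ \sqrt{KV_1}\,\log T\big\}\Big]+K\log^2T\Big).$$

*If the loss vectors are i.i.d. with a unique best arm, then, in the notation of Table 1,*

$$\mathbf E[R^T]\le O\Big(\sum_j(\varsigma_j^2/\Delta_j+1)\log^2T\Big).$$

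**Remark 7 (On logarithmic factors)** The stochastic bounds contain $\log^2T$, whereas the pseudo-regret bounds in Table 1 contain $\log T$. This is unavoidable for our notions of regret. Auer and Chiang (2016) show that stochastic pseudo-regret $O(\log^cT)$ with $c<2$ excludes $\tilde O(\sqrt T)$ adversarial regret, both with high probability and in expectation against adaptive adversaries. Our path-length bound and additive term exceed those of Ito (2021) by factors $\sqrt{\log T}$ and $\log T$, respectively.

### 1.2. Related work

Best-of-both-worlds bounds begin with Bubeck and Slivkins (2012). Data-dependent bounds were developed by Allenberg et al. (2006), Hazan and Kale (2011), Bubeck et al. (2018) and Wei and Luo (2018), and with high probability by Lee et al. (2020). The hybrid guarantee of Ito (2021) has been refined by Ito et al. (2022), Nguyen et al. (2025) and Zhang (2026b). The gap-dependent parts of these hybrid results assume stochastic losses or a self-bounding constraint over the whole horizon. Zhang (2026a) proves a second-order path-length bound, which we do not recover.

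The closest gap-dependent results for non-stochastic losses are those of Seldin and Slivkins (2014) and Pogodin and Lattimore (2019). They assume that a fixed best arm is linearly separated from the others. Peak gaps may grow at any rate, and they allow the best arm to change or the separation to disappear. The trade-off between regret $M$ against one arm and $T/M$ against another is the Pareto frontier of Lattimore (2015), where the allowances are inputs. Here the loss sequence generates them.

Several of our techniques have precedents.

- Optimistic confidence terms come from Exp3.P (Auer et al., 2002).
- Arm-dependent temperatures appear in stochastic bandits (Cesa-Bianchi et al., 2017).
- Negative regret is exploited by Auer and Chiang (2016) and Agarwal et al. (2017).
- The asymmetric treatment of one arm resembles Even-Dar et al. (2008) and Sani et al. (2014).
- Hints follow Rakhlin and Sridharan (2013). The hint update and the reference sequences adapt those of Ito (2021).
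- The lower bound in Theorem 2 combines a phase-wise change of measure, as in Auer and Chiang (2016), with noise shared among arms, as in Gerchinovitz and Lattimore (2016).

## 2. Problem Setting

The player knows $K$ and $T$. In round $t$, the adversary chooses $\ell^t$, possibly at random and depending on the past. The player then draws $i^t$ from a distribution $p^t$ and observes $\ell^t_{i^t}$. A quantity indexed by $t$ is *predictable* if it is determined before this draw.

We write $\chi_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector and $\mathcal P$ for the probability simplex. Set $\Lambda=640\log T$. Let $\mathcal D$ be the set of powers of two in $[1,T^7]$, so that $|\mathcal D|\le T/8$.

## 3. Follow the Regularized Leader with Arm-Dependent Temperatures

Let $\phi(x)=x\log x-(1+\Lambda)x$. For $Y\in\mathbb R^K$ and *temperatures* $\beta\in\mathbb R_{>0}^K$, define

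$$\Phi(Y,\beta)=\min_{p\in\mathcal P}\Big\{\langle p,Y\rangle+\sum_j\beta_j\phi(p_j)\Big\}. \tag{4}$$

A point $p\in\mathcal P$ is the minimizer if and only if, for some $\lambda\in\mathbb R$,

$$Y_j-\lambda=\beta_j\big(\Lambda+\log(1/p_j)\big)\qquad\text{for all }j. \tag{5}$$

Thus $p$ is a soft minimum of the values $Y_j-\Lambda\beta_j$, with temperature $\beta_j$ for arm $j$. In the algorithm, $\Lambda\beta_j$ is also a confidence width for $Y_j$. A trailing arm is drawn rarely, so its width grows until it matches its gap. Widths never shrink, and hence they record peak gaps.

The following two lemmas are proved in Appendices A and B.

**Lemma 8** *For any $Y$, $\underline\beta\in\mathbb R^K_{>0}$ and $\gamma>0$, there is a pair $(p,\beta)$ such that $p$ is the minimizer in (4) and $\beta_j=\max\{\underline\beta_j,\gamma/p_j\}$ for all $j$.*

**Lemma 9** *Let $p$ be the minimizer in (4). Suppose that $\log(1/p_i)\le\Lambda/2$ and $|z|\le\beta_i/20$. Put*

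$$\tilde\beta=\beta+\frac{(1-p_i)z^2}{\Lambda\beta_i}\chi_i,\qquad f=\frac{5p_iz^2}{\beta_i}.$$

*Then*

$$\Phi(Y+z\chi_i,\tilde\beta)\ge\Phi(Y,\beta)+p_iz-f. \tag{6}$$

*If $\beta_i=\min_j\beta_j$, then also*

$$\Phi\big(Y+z\chi_i+f(\mathbf 1-\chi_i),\tilde\beta\big)\ge\Phi(Y,\beta)+p_iz. \tag{7}$$

By (7), the cost $f$ of updating the coldest arm can be charged to the other arms as a *fee*. We need this because an arm that has never trailed has no deficit to offset its own noise.

## 4. MAB Algorithm with Peak-Gap Regret Bounds

### 4.1. Algorithm description

The algorithm maintains estimated cumulative losses $W^t$, which include fees. It also maintains a budget $A^t$ of costs paid by the player, and a counter $S^t$ that limits the fees. The initial budget $B$ differs from its default only in Section 4.3. We write $\beta^t_{(2)}$ for the second smallest temperature.

---

**Algorithm 1** Optimistic FTRL with confidence-width temperatures

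**Require:** $K$, $T$, $\eta\in\{0,1/2\}$, and $B\in[20\Lambda,T^2]$ (default $B=20\Lambda$).

Initialize $W^0=m^1=0$, $A^0=B$, $S^0=1$ and $\tilde\beta^0=(B/\Lambda)\mathbf 1$. For $t=1,\dots,T$:

1. Set $Y^t=W^{t-1}+m^t$, $\ \underline\beta_j^t=\max\{\tilde\beta_j^{t-1},A^{t-1}/\Lambda\}$ and $\gamma^t=20+A^{t-1}/(K\Lambda^2)$.
2. Obtain $(p^t,\beta^t)$ by applying Lemma 8 to $(Y^t,\underline\beta^t,\gamma^t)$. Fix $a^t\in\arg\min_j\beta_j^t$.
3. Draw $i=i^t$ from $p^t$ and observe $\ell_i^t$. Set $z^t=(\ell_i^t-m_i^t)/p_i^t$, $\ v^t=p_i^t(z^t)^2$ and $\hat\ell^t=m^t+z^t\chi_i$.
4. Set $\tilde\beta^t=\beta^t+\dfrac{(1-p_i^t)(z^t)^2}{\Lambda\beta_i^t}\chi_i$ and $m^{t+1}=m^t+\dfrac{\eta\gamma^tz^t}{\beta_i^t}\chi_i$.
5. Call the round a *fee round* if $i=a^t$ and
$$\Lambda(S^{t-1}+v^t)\le\beta^t_{(2)}\max\{A^{t-1},B\log T\}, \tag{8}$$
and a *paid round* otherwise.
   - In a fee round, set $W^t=W^{t-1}+\hat\ell^t+\frac{5v^t}{\beta_i^t}(\mathbf 1-\chi_i)$, $\ S^t=S^{t-1}+v^t$ and $A^t=A^{t-1}$.
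   - In a paid round, set $W^t=W^{t-1}+\hat\ell^t$, $\ S^t=S^{t-1}$ and $A^t=A^{t-1}+v^t/\beta_i^t$.

---

The temperatures, $A^t$ and $\gamma^t$ are nondecreasing. Since $p_j^t\beta_j^t\ge\gamma^t\ge20$, the hint update is a convex combination of $m_i^t$ and $\ell_i^t$. Hence $m^t\in[0,1]^K$, $\ |z^t|\le\beta^t_{i^t}/20$ and $A^t-A^{t-1}\le1/20$.

### 4.2. Regret analysis

We first state that the temperatures give valid confidence widths. The proof is in Appendix C.

**Lemma 10** *There is an event $E$ of probability at least $1-2T^{-2}$ on which, for all $t$ and $j$, we have $1/p_j^t\le\beta_j^t\le\tilde\beta_j^t\le T^6$ and*

$$L_j^t-\Lambda\tilde\beta_j^t/4\le W_j^t\le L_j^t+\Lambda\tilde\beta_j^t/2. \tag{9}$$

**Lemma 11** *On $E$, we have $M_i^t\le3\Lambda\beta_i^t$ for all $t$ and $i$.*

**Proof** By (5), $Y_i^t-Y_j^t\le2\Lambda\beta_i^t-\Lambda\beta_j^t$. By (9) for round $t-1$,

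$$Y_i^t\ge L_i^{t-1}-\Lambda\beta_i^t/4,\qquad Y_j^t\le L_j^{t-1}+1+\Lambda\beta_j^t/2 .$$

Thus $L_i^t-L_j^t\le2+\frac94\Lambda\beta_i^t\le3\Lambda\beta_i^t$ for every $j$. The claim follows because $\beta_i^t$ is nondecreasing. ∎

The next proposition reduces the regret to the budget. Let $Z^t=\sum_{s\le t}(m^s_{i^s}-\langle p^s,m^s\rangle)$. This is a zero-mean martingale, and it vanishes if $\eta=0$.

**Proposition 12** *On $E$, for all $t$ and $i$, we have $R_i^t\le Z^t+8A^t+K\Lambda^2-M_i^t/6$.*

**Proof** On $E$, $|\phi(p_j^s)|\le2\Lambda p_j^s$. Evaluating the objective of $\Phi(W^{s-1},\tilde\beta^{s-1})$ at $p^s$ gives

$$\Phi(W^{s-1},\tilde\beta^{s-1})\le\Phi(Y^s,\beta^s)-\langle p^s,m^s\rangle+2\Lambda\sum_jp_j^s(\beta_j^s-\tilde\beta_j^{s-1}).$$

Apply (6) in paid rounds and (7) in fee rounds. In both cases,

$$\langle p^s,\hat\ell^s\rangle\le\Phi(W^s,\tilde\beta^s)-\Phi(W^{s-1},\tilde\beta^{s-1})+5(A^s-A^{s-1})+2\Lambda\sum_jp_j^s(\beta_j^s-\tilde\beta_j^{s-1}). \tag{10}$$

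With $A^{-1}=B$, we have $\underline\beta_j^s-\tilde\beta_j^{s-1}\le(A^{s-1}-A^{s-2})/\Lambda$. If $\beta_j^s>\underline\beta_j^s$, then $p_j^s=\gamma^s/\beta_j^s$, and so

$$p_j^s(\beta_j^s-\underline\beta_j^s)\le\gamma^s\log(\beta_j^s/\underline\beta_j^s).$$

The last term of (10) therefore sums over $s\le t$ to at most

$$2(A^t-B)+12K\Lambda\gamma^t\log T\le3A^t-2B+K\Lambda^2 .$$

Initially, $-\Phi(0,\tilde\beta^0)=(B/\Lambda)(1+\Lambda+\log K)\le2B$. Taking $p=\chi_i$ in (4) and using (9) and Lemma 11 gives

$$\Phi(W^t,\tilde\beta^t)\le W_i^t-\Lambda\tilde\beta_i^t\le L_i^t-M_i^t/6 .$$

It remains to sum (10) and use $\sum_{s\le t}\ell^s_{i^s}=Z^t+\sum_{s\le t}\langle p^s,\hat\ell^s\rangle$. ∎

To bound the budget, we need weighted sums of $v^t$. Let $\bar\beta_j^t=\max\{\beta_j^t,\beta^t_{(2)}\}$. We use the following weights $\omega_j^t$, where $h\in\mathcal D$:

$$\text{(a) }\frac1{\beta_j^t},\qquad\text{(b) }\frac1{\bar\beta_j^t},\qquad\text{(c) }\frac{\mathbf 1[\beta_j^t\le h]}h,\qquad\text{(d) }\frac{\mathbf 1[j=a^t,\ \beta_j^t\le h]}h .$$

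If $\eta=0$, we allow all four weights and take $u=0$. If $\eta=1/2$, we allow (a)–(c) and any $u\in\mathcal U$. The next lemma is proved in Appendix D.

**Lemma 13** *There is an event $E'\subseteq E$ of probability at least $1-1/T$ on which, for all allowed $\omega$ and $u$ and all intervals $I\subseteq[T]$,*

$$\sum_{t\in I}\omega^t_{i^t}v^t\le4\sum_j\sum_{t\in I}\omega_j^t(\ell_j^t-u_j^t)^2+18K\log T+\frac{8V(u)}{\gamma^{\min I}} .$$

**Proof of Theorem 3** We show that, on $E'$ and for every allowed $u$,

$$A^T=O\big(H(u)+K\log^2T\big). \tag{11}$$

Both $\Pi$ and $\Sigma$ are nonincreasing in $b$, and $B\log T=O(\log^2T)$. It thus suffices to consider $b\ge B\log T$ in (3).

Let $t_0$ be the first round with $A^{t_0-1}\ge b$. If there is none, then $A^T\le b+1$. Otherwise $A^{t_0-1}\le b+1$, and $\Lambda\beta_j^t\ge b$ for all $t\ge t_0$. Together with Lemma 11, this gives for $t\ge t_0$

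$$\frac1{\beta_j^t}\le\frac{4\Lambda}{M_j^t+b},\qquad\frac1{\bar\beta_j^t}\le\frac{4\Lambda}{\bar M_j^t+b},\qquad\frac1{\gamma^t}\le\frac{K\Lambda^2}b. \tag{12}$$

Lemma 13 with weight (a) and $I=[t_0,T]$ now yields

$$A^T=O\big(b+\Sigma(b,u)\log T+K\log T\big).$$

We turn to the bound with $\Pi$. Let $\tau\ge t_0$ be the last paid round with $i^\tau=a^\tau$. If there is none, read $A^{\tau-1}$ as $b$ in (13). In every paid round with $i^t\ne a^t$, we have $\beta^t_{i^t}=\bar\beta^t_{i^t}$. Weight (b) therefore gives

$$A^T\le A^{\tau-1}+1+16\Lambda\sum_j\sum_t\frac{(\ell_j^t-u_j^t)^2}{\bar M_j^t+b}+18K\log T+\frac{8K\Lambda^2V(u)}b. \tag{13}$$

For each $j$, group the rounds by the integer $k$ with $\bar M_j^t+b\in[2^kb,2^{k+1}b)$. There are $O(\log T)$ groups, and each contributes at most $2\max_tQ_j^t(u)/(\bar M_j^t+b)$ to the double sum. Hence

$$A^T\le A^{\tau-1}+O\big(\Pi(b,u)\log^2T+K\log T\big).$$

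It remains to bound $A^{\tau-1}$. Applying (8) to the last fee round before $t_0$ gives $\Lambda S^{t_0-1}\le\beta^\tau_{(2)}b$. This also holds if there is no such round, since $\Lambda\le b$. Condition (8) fails in round $\tau$, so $\Lambda(S^{\tau-1}+v^\tau)>\beta^\tau_{(2)}A^{\tau-1}$. Subtracting, we obtain

$$A^{\tau-1}-b\le\frac{\Lambda}{\beta^\tau_{(2)}}\sum_{t=t_0}^\tau\mathbf 1[i^t=a^t]\,v^t\le2\Lambda\sum_{t=t_0}^\tau\omega^t_{i^t}v^t,$$

where $\omega$ is weight (c) with $h\in[\beta^\tau_{(2)},2\beta^\tau_{(2)})$.

Let $t_j$ be the last round in $[t_0,\tau]$ with $\beta_j^{t_j}\le h$. Arms with no such round have zero weight. Since $\bar\beta_j^{t_j}\le h$, (12) gives

$$\sum_{t=t_0}^\tau\omega_j^t(\ell_j^t-u_j^t)^2\le\frac{Q_j^{t_j}(u)}h\le\frac{4\Lambda\,Q_j^{t_j}(u)}{\bar M_j^{t_j}+b}.$$

By Lemma 13, $A^{\tau-1}\le b+O(\Pi(b,u)\log^2T+K\log^2T)$. This proves (11).

Part (i) follows from (11), Proposition 12 and $A^t\le A^T$. For part (ii), the same results bound $\max_i(R_i^T+M_i^T/6)-Z^T$ on $E'$. Outside $E'$ this quantity is at most $3T$, which contributes at most $3$ to its expectation. Finally, $\mathbf E[Z^T]=0$. ∎

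**Proof of Corollary 5** Put $\Delta_{i^*}=\min_{j\ne i^*}\Delta_j$. Since $M^t_{(2)}\ge\min_{j\ne i^*}M_j^t$, every arm satisfies

$$\bar M_j^t+b\ge\big(\Delta_j\min\{t,n\}-C\big)_++b\ge\frac b{b+C}\,\Delta_j\min\{t,n\}.$$

As $Q_j^t(0)\le t$, we get $\Pi(b,0)\log^2T\le2(1+C/b)X$. Take $b=1+\sqrt{CX}$, and note that $K\log^2T\le2X$. ∎

**Proof of Corollary 6** We make three choices of $u$.

- Let $u=0$. Arm $j$ loses at most $L_*+2^{k+1}b$ in the rounds with $M_j^t+b\in[2^kb,2^{k+1}b)$. Summing over $k$ and $j$ gives $\Sigma(b,0)=O(KL_*/b+K\log T)$.
- Let $u$ be $\bar\ell$ rounded to the grid. Then $\Sigma(b,u)\le(Q_2+1)/b$.
- Let $u^t=\ell^t$. Then $\Sigma(b,u)=KV_1\log T/b$.

Optimizing $b$ in each case proves the first claim.

For i.i.d. losses, let $u^t$ be the mean vector. For a sufficiently large constant $c$, put

$$b=c\log T\cdot\max_{j\ne i^*}\Big(\frac{\varsigma_j^2+\varsigma_{i^*}^2}{\Delta_j}+1\Big).$$

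By Bernstein's inequality, with probability at least $1-T^{-3}$, we have $Q_j^t(u)\le2\varsigma_j^2t+b$ and $\bar M_j^t\ge\Delta_jt/2-b$ for all $j$ and $t$. Then $\Pi(2b,u)\le\sum_j(4\varsigma_j^2/\Delta_j+1)$. On the remaining event, $H(u)\le1+KT\log T$. ∎

### 4.3. Tuning to a known profile

For a sequence in $\mathcal C(g,\sigma)$, the values $\bar M_j^t$ are $M^t_{(2)},M^t_{(2)},M^t_{(3)},\dots,M^t_{(K)}$ in some order. Each $\bar M_j^t$ is nondecreasing in $t$. Therefore

$$\Pi(b,0)\le\sum_j\sum_t\frac{(\ell_j^t)^2}{\bar M_j^t+b}\le2\sum_t\sum_{k\ge2}\frac{\sigma_t^2}{g_k(t)+b}. \tag{14}$$

**Proof of the upper bound in Theorem 2** Write $\Gamma=\Gamma(g,\sigma)$. Run Algorithm 1 with $\eta=0$ and $B=c_0(\Gamma+K\log^2T)$ for a large constant $c_0$. If $B>T^2$, the claim is trivial. The minimizer in (2) is at most $B$, so

$$\sum_t\sum_{k\ge2}\frac{\sigma_t^2}{g_k(t)+B}\le\frac{\Gamma}{\log T}.$$

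On $E'$, (12) and (13) hold with $b=B$ and $t_0=1$.

Suppose that some paid round $\tau$ has $i^\tau=a^\tau$. Take $h\in\mathcal D\cap[\beta^\tau_{(2)},2\beta^\tau_{(2)})$, so that $1/h\le4\Lambda/(g_2(\tau)+B)$. The failure of (8) and Lemma 13 with weight (d) give

$$B\log T<\Lambda+2\Lambda\Big(\frac4h\sum_{t\le\tau}\sigma_t^2+18K\log T\Big)=O\big((\Gamma+K\log T)\log T\big).$$

The hidden constant does not depend on $c_0$, so this is false for large $c_0$. Hence no such round exists. Now (13) and (14) give $A^T=O(B)$, and Proposition 12 completes the proof. ∎

## 5. Lower Bounds

We use the following consequence of the data-processing inequality. For probability measures $P,P'$ and an event $F$,

$$P(F)\log\frac1{P'(F)}\le\mathrm{KL}(P,P')+\log2. \tag{15}$$

### 5.1. A lower bound for every profile

**Proposition 14** *Let $1/T\le\delta\le2^{-10}$ and $b\ge\log T$. Suppose that an algorithm satisfies $\mathrm{Prob}[R^T\le b]\ge1-\delta$ on every sequence in $\mathcal C(g,\sigma)$. Then*

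$$\sum_t\sum_{k\ge2}\frac{\sigma_t^2}{g_k(t)+4b}=O\Big(\frac b{\log(1/\delta)}+K\log T\Big).$$

**Proof** *Windows.* For $k\ge2$ and $h\in\{4b,8b,16b,\dots\}$, call the interval

$$J=\{t:h\le g_k(t)+4b<2h\}$$

a window of arm $k$ at level $h$. There are at most $K\log_2T$ nonempty windows. Write $\|J\|=\sum_{t\in J}\sigma_t^2$ and $\kappa=126$. A window is *long* if $\|J\|\ge16\kappa h$. For a long window, put $\alpha_J=4h/\|J\|\le1/(4\kappa)$.

The sum in the proposition is at most $\sum_J\|J\|/h$. Windows that are not long contribute $O(K\log T)$ in total, so it suffices to treat long windows.

*The base environment.* Let $\Delta_1^t=0$. For $k\ge2$, let

$$\Delta_k^t=g_k(t)-g_k(t-1)+\alpha_J\sigma_t^2,$$

where the last term is present only if $t$ lies in a long window $J$ of arm $k$. Then $0\le\Delta_k^t\le\sigma_t/2$. Under $P$, the losses are $\ell_k^t=\sigma_t\xi^t/2+\Delta_k^t$, where the $\xi^t\in\{0,1\}$ are independent fair coins.

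The gap of arm $k$ is $G_k(t)=\sum_{s\le t}\Delta_k^s\ge g_k(t)$, so every realization lies in the class. At the last round $t_J$ of a window of arm $k$ at level $h$,

$$G_k(t_J)\le2h+4(h+h/2+\cdots)\le10h.$$

*An alternative for each long window.* Fix a long window $J$ of arm $k$. Let $J'$ consist of the rounds of $J$ that follow the first round by which half of $\|J\|$ has accumulated. Then $\|J'\|\ge\|J\|/2-1\ge\|J\|/3$. Before $J'$ begins, $G_k$ has reached $2h$, which exceeds $g_k(t)$ throughout $J$.

Define $P_J$ by making two changes to $P$.

- For $t\in J'$, reduce $\ell_k^t$ by $\sigma_t\xi^t\zeta^t/2$. Here the $\zeta^t$ are independent Bernoulli variables with means $2\epsilon_t$, where $\epsilon_t=\kappa\alpha_J\sigma_t\le1/4$. The coin of arm $k$ then has mean $1/2-\epsilon_t$.
- After $t_J$, exchange the losses of arms $1$ and $k$.

Put

$$N_J=\sum_{t\in J'}\sigma_t^2\,\mathbf 1[i^t=k],\qquad U=\sum_{t\in J'}\mathbf 1[i^t\ne k]\,\sigma_t\xi^t\zeta^t/2 .$$

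Suppose that $U\ge20h$. Then $L_1^{t_J}-L_k^{t_J}\ge U-10h\ge G_k(t_J)$. After $t_J$, arm $1$ therefore trails arm $k$ by at least $G_k(t)$, and each arm $j\ne1,k$ trails it by at least $G_j(t)$. Up to $t_J$, every arm $j\ge2$ has peak gap at least $g_j(t)$. So the sequence lies in the class. Moreover,

$$R^T\ge R_k^{t_J}\ge U-10h>b.$$

The assumption on the algorithm thus gives $P_J(U\ge20h)\le\delta$.

The conditional means of the terms of $U$, given the past and $i^t$, sum to $\mu=\kappa\alpha_J(\|J'\|-N_J)/2$. Any variable $x\in[0,1]$ satisfies $\mathbf E[e^{-x}]\le e^{-\mathbf E[x]/2}$. Hence $U\ge\mu/2-\log(1/\delta)$ with probability at least $1-\delta$. If $N_J\le\|J\|/6$, the right-hand side is at least $\kappa h/6-h=20h$. It follows that

$$P_J(N_J\le\|J\|/6)\le2\delta .$$

*Change of measure.* Let

$$n_J=\min\Big\{\frac{\|J\|}6,\ \frac{\log(1/\delta)}{24\kappa^2\alpha_J^2}\Big\}.$$

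Stop the record of actions and observations at $t_J$, or just after the action that takes the running value of $N_J$ above $n_J$, whichever comes first. The stopped record determines whether $N_J\le n_J$.

Only draws of arm $k$ in $J'$ distinguish $P$ from $P_J$ on this record. Each contributes $-\frac12\log(1-4\epsilon_t^2)\le3\epsilon_t^2$ to the divergence. The total is at most $3\kappa^2\alpha_J^2n_J\le\frac18\log(1/\delta)$. By (15) and $\delta\le2^{-10}$, we obtain $P(N_J\le n_J)\le1/4$.

*Summation.* Under $P$, we have $R^T=\sum_t\Delta^t_{i^t}\ge\sum_J\alpha_JN_J$, where the sum is over long windows. Apply Markov's inequality to $\sum_J\alpha_Jn_J\mathbf 1[N_J\le n_J]$. It shows that $R^T\ge\frac12\sum_J\alpha_Jn_J$ with probability at least $1/2$. Consequently,

$$2b\ge\sum_J\alpha_Jn_J=\sum_J\min\Big\{\frac{2h}3,\ \frac{\log(1/\delta)}{96\kappa^2}\cdot\frac{\|J\|}h\Big\}.$$

Since $2h/3>2b$, every minimum equals its second term. This bounds $\sum_J\|J\|/h$ as required. ∎

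Taking $\delta=1/T$ and $b=\mathcal R(g,\sigma)+\log T$ gives $\Gamma(g,\sigma)=O(\mathcal R(g,\sigma)+K\log^2T)$. This completes the proof of Theorem 2.

### 5.2. The price of being parameter-free

**Proof of Theorem 4** By (14), $H(0)\le2\,\Gamma(g,\sigma)\log T$ on $\mathcal C(g,\sigma)$. The first claim follows from Theorems 2 and 3(i).

For the second claim, we spread the recovery of a trailing arm over logarithmically many time scales. Let $K=2$, let $T$ be large, and consider a $\rho$-competitive algorithm. We may assume that $\rho\le\log T$.

Put $D=\lceil T^{3/4}\rceil$ and $r=\lfloor\frac1{10}\log_4T\rfloor$. The first $D$ loss vectors are $(0,1)$. They are followed by blocks $k=1,\dots,r$ of lengths $n_k=4^k\lceil T^{4/5}\rceil$. Block $k$ ends at a round $t_k\le2n_k\le4T^{9/10}$. In block $k$, $\ell_2^t=1/2$, and the $\ell_1^t$ are independent Bernoulli variables with mean $1/2+\epsilon_k$, where $\epsilon_k=4D/(rn_k)$. All losses after $t_r$ are zero.

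If the losses after $t_k$ are replaced by zeros, the sequence lies in the class with $\sigma_t=\mathbf 1[t\le t_k]$ and $g_2(t)=\min\{t,D\}/4$. This profile has $\Gamma+K\log^2T=O(n_k\log T/D)$. The replacement does not affect the first $t_k$ rounds. By Theorem 2, there is therefore a constant $c_1$ such that, with probability at least $1-r/T$,

$$\max_{t\le t_k}R^t\le c_1\rho\,\frac{n_k\log T}D\qquad\text{for all }k\le r. \tag{16}$$

Put $\nu_k=16^{k-1}\lceil\log T/(200\epsilon_1^2)\rceil$. For large $T$,

$$\frac{\log T}{200}\le\nu_k\epsilon_k^2\le\frac{\log T}{100}\qquad\text{and}\qquad\nu_k\le\frac{n_k}2 .$$

Let $F$ be the event that arm 2 is drawn at least $\nu_k$ times in some block $k$. Outside $F$, the regret $R_2^{t_r}$ is at least $-D+\sum_k\epsilon_kn_k/2=D$ plus a zero-mean martingale of variance at most $T/4$. By Chebyshev's inequality, this martingale is below $-D/2$ with probability $o(1)$. The right-hand side of (16) is $o(D)$. Hence $\mathrm{Prob}[F]\ge1/2$.

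Condition on all actions and observations, and suppose that $F$ holds. Let $k$ be the first block that reaches its threshold, and let $\tau$ be the round of the $\nu_k$-th draw of arm 2 in that block. The losses $\ell_1^t$ in rounds with $i^t=2$ were not observed. Conditionally, they remain independent with their original laws. We have

$$R_1^\tau\ge\sum_{D<t\le\tau,\ i^t=2}\big(\tfrac12-\ell_1^t\big). \tag{17}$$

Change the means of the $\nu_k$ losses from block $k$ in this sum to $1/2-\epsilon_k$. Under the new law, the sum has mean at least

$$\nu_k\epsilon_k-\sum_{j<k}\nu_j\epsilon_j\ge\tfrac23\nu_k\epsilon_k$$

and variance at most $\nu_k/3$. By Chebyshev's inequality, it is at least $\nu_k\epsilon_k/3$ with probability at least $1/2$. The divergence of the new law from the original one is at most $9\nu_k\epsilon_k^2\le0.09\log T$. By (15), the same event has conditional probability at least $T^{-0.18}/4$ under the original law.

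Thus, with probability at least $T^{-0.18}/8>r/T$, some $k$ satisfies

$$\max_{t\le t_k}R^t\ge\frac{\nu_k\epsilon_k}3\ge\frac r{2400}\cdot\frac{n_k\log T}D .$$

Comparison with (16) gives $\rho\ge r/(2400c_1)=\Omega(\log T)$. ∎

## 6. Conclusion

Gap-dependent and data-dependent regret bounds both follow from dividing variation by peak gap. When variation is measured by loss magnitudes, this ratio determines the high-probability minimax regret of every profile, up to constants and an additive $K\log^2T$ term. Adapting to all profiles at once costs a factor $O(\log T)$, which is tight for two arms.

Two questions remain. The first is whether peak-gap bounds are compatible with $O(\log T)$ stochastic regret when only pseudo-regret is required, including when optimal arms are tied. The second is the optimal high-probability bound when the hints are learned.

## Appendix A. Proof of Lemma 8

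Fix $\lambda\le\min_jY_j$. The map $x\mapsto x\exp(\Lambda-(Y_j-\lambda)/x)$ is an increasing bijection of $(0,\infty)$. Let $\beta_j(\lambda)$ be the larger of $\underline\beta_j$ and the point at which this map equals $\gamma$. Put

$$p_j(\lambda)=\exp\big(\Lambda-(Y_j-\lambda)/\beta_j(\lambda)\big).$$

Then (5) holds, and $\beta_j(\lambda)=\max\{\underline\beta_j,\gamma/p_j(\lambda)\}$.

The sum $\sum_jp_j(\lambda)$ is continuous in $\lambda$, and it is at least $e^\Lambda$ at $\lambda=\min_jY_j$. As $\lambda\to-\infty$, we have $\beta_j(\lambda)\to\infty$, and eventually $p_j(\lambda)=\gamma/\beta_j(\lambda)\to0$. So the sum equals one for some $\lambda$. ∎

## Appendix B. Proof of Lemma 9

Minimizing the Lagrangian of (4) coordinatewise shows that, for all $Y'$, $\beta'$ and $\lambda'$,

$$\Phi(Y',\beta')\ge\lambda'-\sum_j\beta'_j\exp\big(\Lambda-(Y'_j-\lambda')/\beta'_j\big). \tag{18}$$

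By (5), $\Phi(Y,\beta)=\lambda-\sum_j\beta_jp_j$. Put

$$q=1-p_i,\qquad x=z/\beta_i,\qquad y=x-3qx^2,\qquad r=qx^2/\Lambda .$$

Then $|x|\le1/20$ and $\tilde\beta_i=(1+r)\beta_i$.

We apply (18) with $\beta'=\tilde\beta$ and $\lambda'=\lambda+\beta_i\theta$, where $|\theta|\le1$. Let $c=\Lambda+\log(1/p_i)+x-\theta$, which lies in $[0,2\Lambda]$. The $i$-th term of the sum in (18) is

$$\beta_i(1+r)e^{\Lambda-c/(1+r)}\le\beta_ie^{\Lambda-c+(2\Lambda+1)r}\le\beta_ip_ie^{\theta-y}.$$

Below we use $e^a\le1+a+a^2$ for $|a|\le1$.

For (6), take $\theta=0$. The other terms of the sum are unchanged, and $y^2\le2x^2$. So $\Phi$ increases by at least

$$\beta_ip_i(1-e^{-y})\ge\beta_ip_i(x-5x^2)=p_iz-f .$$

For (7), put $w=f/\beta_i=5p_ix^2$ and take $\theta=p_iy+qw$. For $j\ne i$, the $j$-th term increases by

$$p_j\beta_j\big(e^{(\theta-w)\beta_i/\beta_j}-1\big)\le p_j\beta_i(e^{\theta-w}-1),$$

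by convexity and $\beta_i\le\beta_j$. Note that $\theta-y=-q(y-w)$ and $\theta-w=p_i(y-w)$. The increase of $\Phi$, divided by $\beta_i$, is therefore at least

$$\theta-p_i(e^{\theta-y}-1)-q(e^{\theta-w}-1)\ge\theta-p_iq(y-w)^2 .$$

Finally, $\theta=p_ix+2p_iqx^2$ and $|y-w|\le\frac54|x|$. So the right-hand side is at least $p_ix$. ∎

## Appendix C. Proof of Lemma 10

*Polynomial bounds.* With probability at least $1-T^{-2}$, no arm is ever drawn while its probability is below $T^{-4}$. Work on this event. Then $|z^t|\le T^4$ and $v^t\le T^4$, and each fee is at most $1/4$. Hence $S^t\le T^6$ and $|Y_j^t|\le2T^5$. Also, both $A^t/\Lambda$ and $eK\gamma^t$ are at most $4T^5$.

Let $j$ be an arm of maximal temperature in round $t$. We claim that $\beta_j^t\le\max\{\tilde\beta_j^{t-1},4T^5\}$. This is clear if $\beta_j^t=\underline\beta_j^t$, or if $\beta_j^t=\gamma^t/p_j^t$ with $p_j^t\ge1/(eK)$. Otherwise, choose $k$ with $p_k^t\ge1/K$. By (5),

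$$4T^5\ge Y_j^t-Y_k^t\ge\beta_j^t\log(p_k^t/p_j^t)\ge\beta_j^t .$$

Step 4 adds at most $T^4$ to a temperature. By induction, all temperatures are at most $5T^5\le T^6$.

*Estimation error.* Let $p\in(0,1]$, $q=1-p$ and $|x|\le1/10$. We have $e^{x-2x^2}\le1+x-x^2$, and so $e^{q(x-2x^2)}\le1+q(x-x^2)$ by convexity. Also $e^{-px}\le1-px+px^2$. Therefore

$$p\,e^{qx-2qx^2}+q\,e^{-px}\le1. \tag{19}$$

Put

$$N_j^t=\sum_{s\le t}(\hat\ell_j^s-\ell_j^s),\qquad U_j^t=\sum_{s\le t,\ i^s=j}(1-p_j^s)(z^s)^2 .$$

Fix $h\in\mathcal D$ and a sign. Consider the process $\exp(\pm N_j^t/h-2U_j^t/h^2)$, stopped before the first round with $p_j^s<10/h$. It is a supermartingale, by (19) with $p=p_j^s$ and $x=\pm(\ell_j^s-m_j^s)/(hp_j^s)$.

Apply Ville's inequality, with a union bound over $j$, $h$ and the sign. With probability at least $1-T^{-3}$, every process that has not yet stopped satisfies

$$|N_j^t|\le2U_j^t/h+5h\log T .$$

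Choose $h\in[8\tilde\beta_j^t,16\tilde\beta_j^t)$. The corresponding process has not stopped, because $p_j^s\ge20/\tilde\beta_j^t$ for $s\le t$. Squaring the temperature update in Step 4 and summing gives $2U_j^t\le\Lambda(\tilde\beta_j^t)^2$. Hence

$$|N_j^t|\le\Lambda\tilde\beta_j^t/8+80\tilde\beta_j^t\log T=\Lambda\tilde\beta_j^t/4 .$$

*Fees.* Consider a fee round $s\le t$ that charges arm $j$. Then $j\ne a^s$, so $\beta^s_{(2)}\le\beta_j^t$. The fee is at most $5\Lambda v^s/A^{s-1}$. There are two cases.

- If $A^{s-1}\ge B\log T$, then (8) bounds the fee by $5\beta_j^t(S^s-S^{s-1})/S^s$. These fees sum to at most $5\beta_j^t\log S^t\le30\beta_j^t\log T$.
- Otherwise, we bound the fee by $5\Lambda v^s/B$. By (8) in the last such round, these fees sum to at most $5\beta_j^t\log T$.

The total fee of arm $j$ thus lies in $[0,\Lambda\beta_j^t/4]$. Since $W_j^t-L_j^t$ equals $N_j^t$ plus this total, (9) follows. ∎

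## Appendix D. Proof of Lemma 13

Write $d_j^t=\ell_j^t-u_j^t$ and $w_j^t=\mathbf 1[i^t=j](d_j^t)^2/p_j^t$. Every weight is predictable and at most $1/\beta_j^t$. So $\omega_j^tw_j^t$ lies in $[0,1]$ and has conditional mean $\omega_j^t(d_j^t)^2$.

Any variable $x\in[0,1]$ satisfies $\mathbf E[e^x]\le e^{2\mathbf E[x]}$. By Markov's inequality, with probability at least $1-T^{-8}$,

$$\sum_{t\in I}\omega_j^tw_j^t\le2\sum_{t\in I}\omega_j^t(d_j^t)^2+8\log T. \tag{20}$$

There are at most $T$ arms, $T^2$ intervals and $T$ weights. For each arm, there are at most $T+2$ coordinate sequences $(u_j^t)_t$. Let $E'$ be the intersection of $E$ with all the events (20). Its complement has probability at most $2T^{-2}+2T^{-3}\le1/T$.

If $\eta=0$ and $u=0$, then $v^t=w^t_{i^t}$, and summing (20) over $j$ proves the lemma.

Now let $\eta=1/2$ and fix $j$. In a round with $i^t=j$, put $\varepsilon=\ell_j^t-m_j^t$ and $\alpha=\gamma^t/(2p_j^t\beta_j^t)\le1/2$. Then $m_j^{t+1}=m_j^t+\alpha\varepsilon$, and

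$$(m_j^{t+1}-u_j^t)^2-(m_j^t-u_j^t)^2=2\alpha\varepsilon(d_j^t-\varepsilon)+\alpha^2\varepsilon^2\le\alpha(d_j^t)^2-\alpha\varepsilon^2/2 .$$

Put $\rho_t=\omega_j^t\beta_j^t/\gamma^t\le1/\gamma^t$. Rearranging gives

$$\mathbf 1[i^t=j]\,\omega_j^tv^t\le2\omega_j^tw_j^t+4\rho_t\big[(m_j^t-u_j^t)^2-(m_j^{t+1}-u_j^t)^2\big]. \tag{21}$$

This also holds when $i^t\ne j$, since both sides then vanish.

Let $I=[t_1,t_2]$. The squares in (21) lie in $[0,1]$ and are 2-Lipschitz in $u_j^t$. By summation by parts, the last term of (21) sums over $I$ to at most

$$4\Big(\rho_{t_1}+\sum_{t_1\le t<t_2}(\rho_{t+1}-\rho_t)_+\Big)+\frac8{\gamma^{t_1}}\sum_{t<T}|u_j^{t+1}-u_j^t| .$$

For weights (a)–(c), the ratio $\omega_j^t/\gamma^t$ is nonincreasing in $t$. Hence

$$\rho_{t+1}-\rho_t\le\rho_{t+1}\big(1-\beta_j^t/\beta_j^{t+1}\big)\le\tfrac1{20}\log(\beta_j^{t+1}/\beta_j^t).$$

The first term above is therefore at most $(1+6\log T)/5\le2\log T$. Combining this with (20) and (21), and summing over $j$, completes the proof. ∎
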